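\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pen}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Similarity Weights in Joint Estimation of Multi-Experiment Hawkes Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks observed under several conditions are often estimated jointly, using a fusion penalty weighted by the similarity between experiments. We ask how much the best possible weights can achieve. Our setting is least squares estimation of $M$ stable, mutually exciting linear Hawkes networks with exponential kernel. Each has about $s$ edges and is observed for a time of at least $s^2M^2$, up to logarithmic factors. We prove a lower bound on the combined estimation and prediction error that holds simultaneously for all weights, including those chosen with knowledge of the data and the truth. The bound is read off the single-linkage dendrogram of the networks. We also prove an upper bound for weights that decay with exponent $3/2$ along a fixed ordering of the experiments. Let $\delta$ be the normalized length of a minimum spanning tree of the networks. Suppose that $M\delta^2$ is large, and that edges are not very weak and have the same strength wherever they appear. Then the smallest attainable error, relative to the benchmark of separate estimation, lies between $\delta^2$ and $\delta$, up to constants and one logarithm. Both exponents are attained, by two collections with the same dendrogram. Further examples show that weights proportional to the true numbers of shared edges can lose a factor of nearly $M$, and that all weights can fail when every two networks share 99\% of their edges.
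\end{abstract}

\section{Introduction}\label{sec:intro}

Spike trains are commonly recorded from one population of neurons under many stimuli \citep{bolding}. The Hawkes process \citep{hawkes} associates a connectivity network with each recording, and these networks are expected to overlap. To use the overlap, \citet{ws} combine a sparsity penalty with a fusion penalty \citep{tibs} over all pairs of experiments, in which each pair has its own weight. Their oracle weights count the edges that two networks share, and their empirical weights replace the networks by thresholded cross-covariances. Their error bound improves when the weights are informative, and they propose the search for better similarity measures as future work.

This raises the question of how far better weights can take the estimator. There are $\binom M2$ weights and they may be computed from the data, so the failure of a particular choice says little. A useful limit has to hold for all choices at once, and has to be expressed in terms of the networks being estimated.

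Existing theory mostly treats a given set of weights. \citet{hr} and \citet{rosen} give upper bounds for general fusion graphs in denoising and convex clustering, and \citet{richards} study sparse regressions that differ sparsely along a graph. \citet{lili} show that uniform fusion weights, with a group penalty, attain the minimax rate in multitask regression when heterogeneity is measured by the number of departures from each predictor's most common coefficient. On the negative side, uniform weights cannot separate some nearby clusters \citep{dunlap}. Nearest-neighbor weights on a chain give fast rates under a minimum segment length condition \citep{gunt}, but lose a polynomial factor without it \citep{fan}. \citet{bellec} derives lower bounds for convex estimators from their optimality conditions, allowing a data-driven tuning parameter. Our argument starts from the same conditions. To our knowledge, however, no earlier lower bound covers all fusion weights.

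In Section~\ref{sec:theory} we prove such a bound for the linear model described in Sections~\ref{sec:hawkes} and~\ref{sec:est}, when the experiments are sufficiently long and the networks have comparable sizes. The idea is that a map which contracts $\ell_1$ distances and fixes the origin cannot increase the penalty, whatever the weights. From the dendrogram of the networks we build a contraction that is correlated with the noise. Optimality then forces the estimator to have a large error.

We also construct weights. Given an ordering of the experiments, we take $w_{m,m'}\propto|m-m'|^{-3/2}$. The error is then controlled by the number of coefficient changes along the ordering, however these are spaced. Ordering the experiments by a depth-first search of a spanning tree, an idea of \citet{padilla}, gives the counterpart of our lower bound. Section~\ref{sec:ex} shows that each bound is attained up to a logarithm. Proofs are collected in Appendix~\ref{sec:proofs}.

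\section{Background: The Linear Hawkes Process}\label{sec:hawkes}

We observe $M\ge2$ independent experiments on the same $p$ units, each over $[0,T]$. Write $[n]=\{1,\dots,n\}$. In experiment $m$, the counting process $N_i^{(m)}$ of unit $i$ has intensity
\begin{equation}\label{eq:model}
\lambda_i^{(m)}(t)=\mu_i^{(m)}+\sum_{j=1}^p\beta_{ij}^{(m)}x_j^{(m)}(t),
\qquad x_j^{(m)}(t)=\int_0^{t-}\exp(u-t)\,dN_j^{(m)}(u).
\end{equation}
This is the model used in the main simulations of \citet{ws}.

The least squares problem separates over the receiving unit $i$, so we fix a set $\mathcal I\subseteq[p]$ of receiving units that share their weights. The choice $\mathcal I=[p]$ gives the whole network, and $\mathcal I=\{i\}$ allows the weights to be tailored to one unit. For an array $b$ indexed by $m\in[M]$ and $e=(i,j)\in\mathcal I\times[p]$, we write $b^{(m)}$, $b_i^{(m)}\in\mathbb R^p$ and $b_e\in\mathbb R^M$ for its sections. Norms and inner products of arrays are entrywise. Let $E_m=\{e:\beta_e^{(m)}\ne0\}$ and $s=\max_m|E_m|\ge1$, and let $\beta_{\min}$ be the smallest nonzero $\beta_e^{(m)}$.

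\section{Weighted Estimation of Multi-Experiment Networks}\label{sec:est}

\subsection{The Estimator and Its Error}

The estimator $\widehat\beta$ of \citet{ws}, with least squares loss, minimizes
\begin{equation}\label{eq:opt}
\frac1T\sum_{m=1}^M\sum_{i\in\mathcal I}\Big\{\frac12\int_0^T\big(f_i^{(m)}\big)^2dt-\int_0^Tf_i^{(m)}dN_i^{(m)}\Big\}+\pen(b)
\end{equation}
over $f_i^{(m)}=a_i^{(m)}+(x^{(m)})^\top b_i^{(m)}$ with free intercepts $a_i^{(m)}$. The penalty is
\[
\pen(b)=\rho\sum_m\|b^{(m)}\|_1+\sum_{m<m'}w_{m,m'}\|b^{(m)}-b^{(m')}\|_1 .
\]
We absorb the tuning parameters and all normalizations into $\rho\ge0$ and $w_{m,m'}\ge0$.

Let $\bar x^{(m)}$ be the time average of $x^{(m)}$, and put
\[
Q^{(m)}=\frac1T\int_0^T(x^{(m)}-\bar x^{(m)})(x^{(m)}-\bar x^{(m)})^\top dt,\qquad
\|b\|_Q^2=\sum_{m,i}(b_i^{(m)})^\top Q^{(m)}b_i^{(m)} .
\]
With $\Delta=\widehat\beta-\beta$, we measure estimation and prediction error together by
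\[
\Err=T\big(\|\Delta\|_2^2+\|\Delta\|_Q^2\big).
\]
The two terms have the same order when $T$ exceeds $p^2$ by a polylogarithmic factor, and also in all our examples (see Lemma~\ref{lem:hawkes}). On this scale one free parameter costs order one. The benchmark for separate estimation is therefore $sM$. We write $\Err^*$ for the infimum of $\Err$ over all $\rho$, all $w$ and all minimizers, taken after the data are observed.

\subsection{The Dendrogram of the Experiments}

Let $H(m,m')=|E_m\triangle E_{m'}|\le2s$ be the Hamming distance between two networks. For $r\ge0$, let $\Pi_r$ be the partition of $[M]$ into the connected components of the graph that joins $m$ and $m'$ when $H(m,m')\le r$. These partitions form the single-linkage dendrogram. Define
\[
\delta=\frac1{2sM}\int_0^{2s}|\Pi_r|\,dr,\qquad
\gamma=\frac1{2sM}\int_0^{2s}\sum_{A\in\Pi_r}|A|^{1/2}\,dr,\qquad
\bar\delta=\binom M2^{-1}\sum_{m<m'}\frac{H(m,m')}{2s}.
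\]
By Kruskal's algorithm, a minimum spanning tree for $H$ has length $\mathrm{MST}=\int_0^{2s}(|\Pi_r|-1)\,dr$. Hence $\delta=(2s+\mathrm{MST})/(2sM)$, which is roughly the fraction of edges that change in one step along the tree. The quantity $\gamma$ also records cluster sizes, and the Cauchy--Schwarz inequality gives $\delta\le\gamma\le\sqrt\delta\le1$.

\section{Error Bounds for the Best Weights}\label{sec:theory}

We first list the assumptions. Let $\ell=1+\log(pM)$ and $L=\ell+\log T$.

\begin{assumption}\label{a1}
There are constants $\tau<1$ and $0<\mu_-\le\mu_+$ such that all $\mu_i^{(m)}$ lie in $[\mu_-,\mu_+]$, and each $p\times p$ matrix $(\beta_{ij}^{(m)})$ is nonnegative, with row sums and spectral norm at most $\tau$.
\end{assumption}

Assumption~\ref{a1} is a stability condition and does not require bounded intensities. Throughout, $c$, $C$, $C_0$ and $C_1$ are positive constants that depend only on $\tau$, $\mu_-$ and $\mu_+$.

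\begin{assumption}\label{a2}
$T\ge1$ and $T\ge C_0s^2M^2L^6$ for a sufficiently large $C_0$.
\end{assumption}

The dimension enters Assumption~\ref{a2} only through $s$ and $\log p$, so $p\gg T$ is allowed. For comparison, the condition on the number of experiments in \citet{ws} reads $T\gg M^4$ when the experiments have equal lengths.

\begin{assumption}\label{a3}
$|E_m|\ge s/2$ for every $m$.
\end{assumption}

Assumption~\ref{a3} makes $sM$ the order of the total number of nonzero coefficients. It is needed only for the lower bound.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-(pM)^{-1}-C/(M\gamma^2)$, simultaneously for all $\rho\ge0$ and all weights $w\ge0$, every minimizer of \eqref{eq:opt} satisfies
\[
\Err\ge c\,sM\,\gamma\,\min\big\{\gamma,\ T\beta_{\min}^2/\sqrt\ell\big\}.
\]
\item[(b)] If $\bar\delta>0$, the same statement holds with $\bar\delta$ in place of $\gamma$ for the weights that satisfy $\max w_{m,m'}\le2\min w_{m,m'}$.
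\end{enumerate}
For any fixed $\mathcal J\subseteq\mathcal I\times[p]$ that contains an edge of some network, both parts remain true when $E_m\cap\mathcal J$ replaces $E_m$ in Assumption~\ref{a3} and in the quantities $s$, $\gamma$ and $\bar\delta$ of the conclusion.
\end{theorem}

The event in Theorem~\ref{thm:lower} does not depend on the weights. The bound therefore covers cross-covariance weights, any future similarity measure, and any tuning rule. It equals $c\gamma^2sM$ as soon as $T\beta_{\min}^2\ge\gamma\sqrt\ell$. This is weaker than the usual condition $T\beta_{\min}^2\gtrsim\ell$ for detecting edges within one experiment. The probability statement is empty only when $\gamma^2sM$ is of order $s$, the cost of estimating a single network.

Theorem~\ref{thm:lower} does not contradict Theorem~1 of \citet{ws}, whose bound involves the total duration $MT$ for all weights. That bound is inversely proportional to a curvature constant. The constant is at most of order $1/M$, because each experiment's block of the Hessian is divided by the total duration.

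We next turn to what well-chosen weights achieve. Label the experiments in any order that does not depend on the data, and let
\[
K=\|\beta^{(1)}\|_0+\sum_{m=1}^{M-1}\|\beta^{(m+1)}-\beta^{(m)}\|_0 .
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Let $\alpha=C_1\sqrt\ell$ for a sufficiently large $C_1$, and take
\begin{equation}\label{eq:weights}
\rho=\frac{\alpha}{\sqrt{MT}},\qquad w_{m,m'}=\frac{\alpha}{\sqrt T}\,|m-m'|^{-3/2}.
\end{equation}
Then, with probability at least $1-(pM)^{-1}$, a minimizer of \eqref{eq:opt} exists and every minimizer satisfies $\Err\le CK\ell$.
\end{theorem}

The exponent $3/2$ makes the total weight leaving a block of $n\le M/2$ consecutive experiments proportional to $\sqrt n$, up to constants. This is the size of the noise accumulated in the block, so one tuning parameter suits blocks of all lengths. If $s'$ edges are ever present and there are $r$ departures from their most common values, then $K\le s'+2r$ in every order. Thus, in our model and up to logarithms, the bound is never larger than the rate $s'+r$ that \citet{lili} obtain for uniform weights in regression. In the first example of Section~\ref{sec:ex}, $K$ is smaller than $r$ by a factor of order $M$.

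\begin{corollary}\label{cor:main}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, $T\beta_{\min}^2\ge\sqrt\ell$, and each edge has the same coefficient in all experiments that contain it. Then, with probability at least $1-(pM)^{-1}-C/(M\gamma^2)$,
\[
c\,\delta^2\ \le\ c\,\gamma^2\ \le\ \frac{\Err^*}{sM}\ \le\ C\,\delta\,\ell .
\]
The upper bound is achieved by \eqref{eq:weights} in a depth-first order of a minimum spanning tree.
\end{corollary}

The proof of Theorem~\ref{thm:upper} also applies to the classical fused lasso problem.

\begin{corollary}\label{cor:gauss}
Let $Y\sim\mathcal N(\theta,\Id_M)$, where $\theta$ has $k$ constant segments. Let $\widehat\theta$ minimize
\[
\tfrac12\|Y-b\|_2^2+C_1\sqrt{1+\log M}\sum_{m<m'}|m-m'|^{-3/2}|b_m-b_{m'}| .
\]
Then $\|\widehat\theta-\theta\|_2^2\le Ck(1+\log M)$ with probability at least $1-1/M$, for absolute constants $C_1$ and $C$.
\end{corollary}

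For $9\le k\le M^{0.99}$, this is the order of the minimax risk, which $\ell_0$ penalization attains. The ordinary fused lasso has worst-case risk at least of order $\sqrt{kM}/\log^5M$ for every fixed tuning parameter \citep[Theorems 3.2, 3.3 and 4.2]{fan}. A fixed reweighting thus removes this loss while keeping the problem convex.

\section{Examples}\label{sec:ex}

In each example $\mathcal I=\{1\}$, all background rates equal $1$, and all edges point into unit $1$ with coefficient $1/(2s)$. Assumption~\ref{a1} then holds with $\tau=1/2$. We identify an edge with its source unit, and let $T$ be any duration satisfying Assumption~\ref{a2}.

\emph{Two groups.} Let $s$ and $M$ be even and $p=3s/2$. Take two networks with $s$ edges each, of which $s/2$ are shared, and use each in half of the experiments.

\emph{Contrasts.} Index $M=2^k$ experiments by $m\in\mathbb F_2^k$. All networks contain $49M$ common edges. For each $v\in\mathbb F_2^k$ there are two further possible edges, $(v,0)$ and $(v,1)$, and network $m$ contains $(v,v^\top m)$. Here $p=51M$ and $s=50M$. Any two networks share exactly 99\% of their edges.

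\emph{Tuning curves.} Let $q\ge4$ be even, and index $M=q^4$ experiments by four circular stimulus parameters, $m\in\mathbb Z_q^4$. The edge $(a,t)\in[4]\times\mathbb Z_q$ is present when $m_a-t\in\{1,\dots,q/2\}$ modulo $q$. Here $p=4q$ and $s=2q$.

\emph{Private edges.} Let $M=q^4$, $s=2q$ and $p=s-1+M$. Each network has $s-1$ common edges and one edge of its own.

\begin{theorem}\label{thm:ex}
The following statements hold with probability tending to one as $M\to\infty$.
\begin{enumerate}
\item[(a)] For two groups, weights proportional to $|E_m\cap E_{m'}|$ give $\Err\ge csM$ for all tuning parameters. The weights \eqref{eq:weights}, with the groups listed consecutively, give $\Err\le Cs\ell$.
\item[(b)] For contrasts, $\Err^*\ge csM$. Thresholding separate least squares estimates at $\beta_{\min}/2$, and then refitting one coefficient per edge, gives $\Err\le Cs\ell$.
\item[(c)] Tuning curves and private edges have the same $s$, $M$ and dendrogram, with $\delta\asymp\gamma\asymp M^{-1/4}$. For tuning curves, $c\delta^2\le\Err^*/(sM)\le C\delta^2\ell$. For private edges, $c\delta\le\Err^*/(sM)\le C\delta\ell$.
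\end{enumerate}
\end{theorem}

Part (a) shows that the oracle weights of \citet{ws} can be improved by a factor of order $M/\ell$. Part (b) shows that the entire family of weighted estimators can lose the same factor. By part (c), neither exponent in Corollary~\ref{cor:main} can be improved, and no function of $s$, $M$ and the dendrogram can close the gap between them.

\section{Discussion}

Similarity weights assign one number to each pair of experiments, and that number governs every edge. Our results quantify the cost of this restriction. Fusing two experiments reduces the variance on their shared edges, but biases the edges on which they differ. In the setting of Corollary~\ref{cor:main}, the net gain is at most of order $\delta^{-2}$, however many experiments are run. In designs such as the contrasts example, progress requires a different kind of penalty, for instance one whose weights depend on the edge.

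Several questions remain. The ordering in Corollary~\ref{cor:main} uses the true Hamming distances, and we have not shown that it can be learned when edges are weak. We have treated only linear excitation with an exponential kernel and equal durations. Assumption~\ref{a2} is a convenient sufficient condition, which we have not tried to optimize. Finally, our results concern estimation and do not address the hierarchical tests of \citet{ws}.

\appendix
\section{Proofs}\label{sec:proofs}

Let $W_i^{(m)}(t)=N_i^{(m)}([0,t])-\int_0^t\lambda_i^{(m)}du$, and define the score
\[
Z_{ij}^{(m)}=T^{-1/2}\int_0^T(x_j^{(m)}-\bar x_j^{(m)})\,dW_i^{(m)} .
\]
After minimizing over the intercepts, the objective \eqref{eq:opt} at $b=\beta+\Delta$ equals, up to a constant,
\begin{equation}\label{eq:profile}
\tfrac12\|\Delta\|_Q^2-T^{-1/2}\langle Z,\Delta\rangle+\pen(\beta+\Delta).
\end{equation}

We begin with four lemmas. The first contains all that we use about the Hawkes process. Related concentration bounds appear in \citet{hansen} and \citet{wks}. We give a direct proof because we also need a lower bound on the noise.

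\begin{lemma}\label{lem:hawkes}
Under Assumptions~\ref{a1} and~\ref{a2}, there are independent random vectors $z^{(1)},\dots,z^{(M)}$ with
\begin{equation}\label{eq:mgf}
\E z_e^{(m)}=0,\qquad \E(z_e^{(m)})^2\ge c,\qquad \E\exp(uz_e^{(m)})\le\exp(Cu^2)\quad\text{for }|u|\le\sqrt\ell,
\end{equation}
such that the following holds for $\epsilon=CL^2/\sqrt T$. With probability at least $1-\exp(-2\ell)$, we have $\|Z-z\|_\infty\le\epsilon$ and, for every array $V$,
\begin{equation}\label{eq:gram}
c\|V\|_2^2-\epsilon\sum_{m,i}\|V_i^{(m)}\|_1^2\ \le\ \|V\|_Q^2\ \le\ C\|V\|_2^2+\epsilon\sum_{m,i}\|V_i^{(m)}\|_1^2 .
\end{equation}
\end{lemma}

By Assumption~\ref{a2}, $\epsilon sM\le C/\sqrt{C_0}$. We may therefore take $\epsilon sM$ to be smaller than any given constant, and in particular at most $1$.

\begin{proof}
Fix an experiment and drop its index. Let $B=(\beta_{ij})$, $\nu=(\Id-B)^{-1}\mu$ and $X=x-\nu$. Then $\mu_-\le\nu_j\le\mu_+/(1-\tau)$, $\lambda=\nu+BX$, and
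\begin{equation}\label{eq:sde}
dX=-(\Id-B)X\,dt+dW .
\end{equation}
For bounded predictable $f$, the process $\exp\{\int f\,dW_i-\int(\exp f-1-f)\lambda_i\,dt\}$ is a supermartingale \citep[see, e.g.,][]{hansen}. We use it with the inequality $\exp v-1-v\le v^2$ for $|v|\le1$. Suppose $|f|\le F$ on a time interval of length $t\ge1$, and $\lambda_i\le R$ wherever $f\ne0$, with $R\ge L$. Applying the maximal inequality to $\pm f\sqrt{L/(Rt)}/F$ gives
\begin{equation}\label{eq:bern}
\sup\Big|\int f\,dW_i\Big|\le11F\sqrt{RtL}\quad\text{with probability at least }1-2\exp(-10L),
\end{equation}
where the supremum is over initial parts of the interval.

\emph{A uniform bound.} Let $R$ be a large constant multiple of $L$, and let $\zeta_1=\inf\{t:\max_jx_j(t+)>R\}$. For $t\le\zeta_1$ we have $x_j\le R$, $|X_j|\le R$ and $\lambda_j\le\mu_++\tau R\le R$. Apply \eqref{eq:bern} to the following integrals, all stopped at $\zeta_1\wedge T$:
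\begin{itemize}
\item $\int\exp(u-n)\,dW_j(u)$ on $[n,n+1]$, for the integers $0\le n\le T$;
\item $\int dW_i$, $\int X_j\,dW_i$ and $\int(3x_j^2+3x_j+1)\,dW_j$ on $[0,T]$.
\end{itemize}
Over all experiments there are at most $5Mp^2T$ integrals. All the bounds therefore hold on an event of probability at least $1-\exp(-2\ell)$, on which we now work. For $t\le\zeta_1\wedge T$, splitting the stochastic integral into unit intervals gives
\[
x_j(t+)=\int_0^t\exp(u-t)\{\lambda_j\,du+dW_j(u)\}\le\mu_++\tau R+50\sqrt{RL}<R .
\]
Hence $\zeta_1>T$. The last three families of integrals are then at most $CL\sqrt T$, $CL^2\sqrt T$ and $CL^3\sqrt T$ in absolute value.

\emph{The Gram matrix.} Let $\Sigma$ be the symmetric solution of $(\Id-B)\Sigma+\Sigma(\Id-B)^\top=\mathrm{diag}(\nu)$. A unit eigenvector $v$ of $\Sigma$ has eigenvalue $v^\top\mathrm{diag}(\nu)v/\{2v^\top(\Id-B)v\}$, which lies in $[c,C]$.

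Integrating \eqref{eq:sde} and using the row sum bound gives $\|\bar X\|_\infty\le CL/\sqrt T$. Consequently $N([0,T])/T=\nu+B\bar X+W(T)/T$ is within $CL/\sqrt T$ of $\nu$ in each coordinate. Let $G=T^{-1}\int_0^TXX^\top dt$. No two units jump together, so the product rule gives
\begin{align*}
XX^\top\big|_0^{T+}={}&-T\{(\Id-B)G+G(\Id-B)^\top\}\\
&+\int_0^T(X\,dW^\top+dW\,X^\top)+\mathrm{diag}\,N([0,T]).
\end{align*}
Thus $2(G-\Sigma)-B(G-\Sigma)-(G-\Sigma)B^\top$ has entries of size at most $CL^2/\sqrt T$. The row sums of $B$ are at most $\tau<1$, so the same holds for $G-\Sigma$, and then for $Q-\Sigma=G-\bar X\bar X^\top-\Sigma$. This proves \eqref{eq:gram}.

\emph{The score.} Let $h=\max_j(T^{-1}\int_0^Tx_j^3dt)^{1/3}$. We have $d(x_j^3)=-3x_j^3\,dt+(3x_j^2+3x_j+1)\,dN_j$ and $x_j(0)=0$. By the inequalities of H\"older and Minkowski,
\[
3h^3\le(3h^2+3h+1)(\mu_++\tau h)+CL^3/\sqrt T .
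\]
Since $\tau<1$, it follows that $h^3<C'$ for a constant $C'$.

On the whole probability space, let $\zeta$ be the minimum of $\zeta_1$, $T$ and the first time at which $\max_j\int_0^tx_j^3du$ reaches $C'T$. Put $z_{ij}=T^{-1/2}\int_0^\zeta X_j\,dW_i$, which has mean zero. Its integrand is at most $R/\sqrt T\le\ell^{-1/2}$ in absolute value, and $T^{-1}\int_0^\zeta X_j^2\lambda_i\,dt\le C$ always. The supermartingale therefore gives the last bound in \eqref{eq:mgf}.

On our event, which has probability at least $1/2$, we have $\zeta=T$. Hence
\[
\E z_{ij}^2=\E\,T^{-1}\int_0^\zeta X_j^2\lambda_i\,dt\ge\mu_-(\Sigma_{jj}-\epsilon)/2\ge c .
\]
On the same event, $|Z_{ij}-z_{ij}|=|\bar X_jW_i(T)|/\sqrt T\le\epsilon$.
\end{proof}

For a vector $f$ and an index set $A$, write $f(A)=\sum_{a\in A}f_a$. Call $f\in\mathbb R^M$ \emph{$\sigma$-regular} if the following holds for every interval of $[M]$, with its entries read from either end as $f_1,\dots,f_n$. There is a nonnegative $g\in\mathbb R^n$ with $\|g\|_2\le\sigma$ and $|f([h])|\le g([h])$ for all $h\le n$. In particular, $|f(I)|\le\sigma|I|^{1/2}$ for every interval $I$.

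\begin{lemma}\label{lem:reg}
Let $f\in\mathbb R^M$ have independent, centered entries that satisfy the last bound in \eqref{eq:mgf}, and let $\sigma=C\sqrt\ell$ with $C$ large. Then $f$ is $\sigma$-regular with probability at least $1-\exp(-5\ell)$. For each fixed unit vector $v$, also $|\langle v,f\rangle|\le\sigma$ with at least this probability.
\end{lemma}

\begin{proof}
The second claim is the Chernoff bound with $u=\sqrt\ell$.

For the first, fix an interval and a direction. For $0\le r\le\log_2n$, let $Y_r$ be $2^{-r/2}$ times the largest absolute partial sum within the block $[2^r,2^{r+1})\cap[n]$. There are $k\le2\ell$ of these variables, and they are independent. Doob's $L^2$ inequality gives $\E\exp(uY_r)\le8\exp(Cu^2)$ for $0\le u\le\sqrt\ell$. The unit sphere of $\mathbb R^k$ has a $1/2$-net of size at most $5^k$, so
\[
\mathbb P(\|Y\|_2>2t)\le40^k\exp(C\ell-t\sqrt\ell).
\]
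Set $g=\sum_r2^{-r/2}Y_r\one_{[2^r]}$. Then
\[
g([h])\ge\sum_{2^r\le h}2^{r/2}Y_r\ge|f([h])|,\qquad
\|g\|_2^2=\sum_{r,r'}2^{-|r-r'|/2}Y_rY_{r'}\le6\|Y\|_2^2 .
\]
Take $t$ to be a large multiple of $\sqrt\ell$, and sum over the at most $2M^2$ intervals and directions.
\end{proof}

Let $\Omega$ be the event of Lemma~\ref{lem:hawkes}, intersected with the event that every $z_e$ is $\sigma$-regular. Then $\mathbb P(\Omega)\ge1-(pM)^{-1}$. On $\Omega$ we have $\|z\|_\infty\le\sigma$. Moreover, every $Z_e$ is $(\sigma+1)$-regular, as one sees by adding $\epsilon$ to each entry of $g$.

The other two lemmas are deterministic. For disjoint $A,A'\subseteq\mathbb Z$, let $\omega(A,A')=\sum_{a\in A,b\in A'}|a-b|^{-3/2}$. For finite $A\subseteq\mathbb N=\{1,2,\dots\}$, put
\[
\Per(A)=\omega(A,\mathbb Z\setminus A),\qquad
\inv(A)=\sum_{a\in A}\ \sum_{b\in\mathbb N\setminus A,\ b<a}(a-b)^{-3/2}.
\]
We use two elementary facts.
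\begin{itemize}
\item[(F1)] The pairs $(a,b)\in A\times(\mathbb Z\setminus A)$ with $b<a$ contribute exactly half of $\Per(A)$. Indeed, for each $h$, as many $a\in A$ have $a-h\notin A$ as have $a+h\notin A$.
\item[(F2)] If $A'$ is a half-line disjoint from $A$, then $\omega(A,A')\le\sum_{i\le|A|}\sum_{h\ge i}h^{-3/2}\le6|A|^{1/2}$.
\end{itemize}
The quantity $\Per$ is a discrete fractional perimeter. Part (b) of the next lemma rests on a stability estimate in the spirit of \citet{fusco}.

\begin{lemma}\label{lem:per}
Let $f$ be a finitely supported sequence on $\mathbb N$ with $|f(I)|\le\sigma|I|^{1/2}$ for all intervals $I$. For every finite $A\subseteq\mathbb N$, with $k=|A|$,
\[
\text{\rm(a)}\ \ |f(A)|\le3\sigma\Per(A),\qquad\text{\rm(b)}\ \ |f(A)-f([k])|\le C\sigma\,\inv(A).
\]
\end{lemma}

\begin{proof}
(a) For a dyadic interval $D\subset\mathbb N$ with halves $D_-$ and $D_+$, let $\psi_D=|D|^{-1/2}(\one_{D_-}-\one_{D_+})$. These Haar vectors form an orthonormal basis of $\ell_2(\mathbb N)$. We have $|\langle f,\psi_D\rangle|\le\sqrt2\sigma$ and
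\[
|\langle\one_A,\psi_D\rangle|\le2|D|^{-3/2}\sum_{a\in D_-,\,b\in D_+}|\one_A(a)-\one_A(b)| .
\]
Each pair $a<b$ occurs for exactly one $D$, and then $b-a<|D|$. Summing over $D$ proves (a).

(b) Let $A^+=A\setminus[k]$ and $A^-=[k]\setminus A$. They have the same size $q$, and we may assume $q\ge1$. Apply (F1) and (F2) to the pairs that point left from $A^+$, and to those that point right from $A^-$. This gives
\[
\Per(A^\pm)\le2\,\inv(A)+12\sqrt q .
\]
By (a), it remains to show that $\inv(A)\ge\sqrt q/32$.

Call $a\in A^+$ far if $a>k+2q$, and call $b\in A^-$ far if $b\le k-2q$. A far $a$ has at least $q$ nonmembers of $A$ among its $2q$ predecessors. A far $b$ has at least $q$ members of $A$ among its $2q$ successors. If at least half of $A^+$ or at least half of $A^-$ is far, then $\inv(A)\ge(q^2/2)(2q)^{-3/2}$. Otherwise, at least $q^2/4$ pairs in $A^-\times A^+$ lie within distance $4q$, and $\inv(A)\ge(q^2/4)(4q)^{-3/2}$. Both bounds are at least $\sqrt q/32$.
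\end{proof}

For $u\in\mathbb R^M$, let $J(u)=\sum_{a<b}(b-a)^{-3/2}|u_a-u_b|$ and $\Phi(u)=J(u)+M^{-1/2}\|u\|_1$.

\begin{lemma}\label{lem:key}
Let $f$ be $\sigma$-regular, and let $\alpha\ge C\sigma$ with $C$ large. For all $u\in\mathbb R^M$:
\begin{enumerate}
\item[(a)] $\langle f,u\rangle+\alpha J(\theta)-\alpha J(\theta+u)\le18\alpha\sqrt k\,\|u\|_2$ whenever $\theta$ has $k$ constant segments;
\item[(b)] $\langle f,u\rangle-\alpha\Phi(u)\le-\alpha\|u\|_2/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a segment $I$ of $\theta$ and relabel it as $[n]$. Let $I_-$ and $I_+$ be the half-lines of $\mathbb Z$ to its left and right. For $A\subseteq I$, put
\[
D(A)=\omega(A,I\setminus A)-\omega(A,\mathbb Z\setminus I)=\Per(A)-2\omega(A,\mathbb Z\setminus I).
\]
For $t\in[n]$, split $A$ into $A_1=A\cap[t]$ and $A_2=A\setminus[t]$, and let $A_2'=n+1-A_2$. We have $\Per(A)=\Per(A_1)+\Per(A_2)-2\omega(A_1,A_2)$. Applying (F1) to $A_1$ and $A_2'$ gives
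\[
D(A)/2=\inv(A_1)+\inv(A_2')-\{\omega(A_1,A_2)+\omega(A_1,I_+)+\omega(A_2,I_-)\}.
\]
Every pair counted in the braces has an endpoint in $A$ and straddles $t+1/2$. If $t$ is uniform on $[n]$, a pair at distance $h$ does so with probability at most $\min(1,h/n)$. Hence there is a $t$ for which the term in braces is at most
\[
2|A|\sum_{h\ge1}h^{-3/2}\min(1,h/n)\le8|A|/\sqrt n .
\]

Let $g$ and $g'$ be the vectors supplied by regularity for the left and right ends of $I$, both indexed by $I$. Lemma~\ref{lem:per}(b) applies to $f$ restricted to $I$. It also applies to $g$, because $\|g\|_2\le\sigma$. With $k_1=|A_1|$,
\[
|f(A_1)|\le g([k_1])+C\sigma\,\inv(A_1)\le g(A_1)+2C\sigma\,\inv(A_1).
\]
By reflection, $|f(A_2)|\le g'(A_2)+2C\sigma\,\inv(A_2')$. Since $\alpha\ge C\sigma$, we conclude that
\begin{equation}\label{eq:sets}
|f(A)|-\alpha D(A)\le g^*(A)\quad\text{for all }A\subseteq I,\qquad g^*=g+g'+16\alpha n^{-1/2}\one_I .
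\end{equation}
The vector $g^*$ does not depend on $A$, and $\|g^*\|_2\le18\alpha$.

Integrate \eqref{eq:sets} over the level sets $\{a\in I:u_a>r\}$ and $\{a\in I:u_a<-r\}$ for $r>0$. Writing $J_I$ for the part of $J$ that involves pairs inside $I$, we obtain
\[
\sum_{a\in I}f_au_a+\alpha\sum_{a\in I}\omega(\{a\},\mathbb Z\setminus I)\,|u_a|-\alpha J_I(u)\le18\alpha\|u_I\|_2 .
\]
The triangle inequality for pairs in different segments gives
\[
J(\theta)-J(\theta+u)\le\sum_I\Big\{\sum_{a\in I}\omega(\{a\},\mathbb Z\setminus I)\,|u_a|-J_I(u)\Big\}.
\]
Summing over the $k$ segments and using the Cauchy--Schwarz inequality proves (a).

(b) Let $A\subseteq[M]$ have size $q\ge1$. If $q\le M/2$, each $a\in A$ has at least $q$ points of $[M]\setminus A$ within distance $2q$, so $J(\one_A)\ge\sqrt q/3$. If $q>M/2$, then $M^{-1/2}q\ge\sqrt{q/2}$. In both cases $\|\one_A\|_2\le3\Phi(\one_A)$. By Lemma~\ref{lem:per}(a) and (F2),
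\[
|f(A)|\le3\sigma\{J(\one_A)+12\sqrt q\}\le111\sigma\,\Phi(\one_A).
\]
Integrating over level sets gives $\|u\|_2\le3\Phi(u)$ and $\langle f,u\rangle\le111\sigma\Phi(u)$. This proves (b) for $\alpha\ge222\sigma$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}:
We treat a general $\mathcal J$ and write $E_m$ for $E_m\cap\mathcal J$. This can only decrease $s$, so $\epsilon sM\le1$ still holds. Let $y^{(m)}=\one_{E_m}$. For any weights and any minimizer, define the estimated networks and their number of mistakes by
\[
\widehat y_e^{(m)}=\one\{e\in\mathcal J,\ \widehat\beta_e^{(m)}>\beta_{\min}/2\},\qquad n=\|\widehat y-y\|_1 .
\]
Each mistake contributes at least $\beta_{\min}^2/4$ to $\|\Delta\|_2^2$, so
\begin{equation}\label{eq:mistakes}
\Err\ge nT\beta_{\min}^2/4 .
\end{equation}

\emph{Step 1: a consequence of optimality.} Suppose $n\le sM$. Let $U$ be any array with entries in $[-1,1]$ that vanishes outside the supports of $y$ and $\widehat y$ and satisfies $\pen(U)\le\pen(\widehat y)$. We claim that, on $\Omega$,
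\begin{equation}\label{eq:cert}
\langle z,U-\widehat y\rangle\le4+C\sqrt{sM\,\Err}.
\end{equation}

Wherever $\widehat y_e^{(m)}=1$, the entry $\widehat\beta_e^{(m)}$ is positive, and it is strictly larger than every $\widehat\beta_e^{(m')}$ with $\widehat y_e^{(m')}=0$. Hence $\pen(\widehat\beta-t\widehat y)=\pen(\widehat\beta)-t\pen(\widehat y)$ for all small $t>0$. With $V=U-\widehat y$, the triangle inequality gives $\pen(\widehat\beta+tV)\le\pen(\widehat\beta)$. The smooth part of \eqref{eq:profile} therefore has a nonnegative derivative in the direction $V$. By the Cauchy--Schwarz inequality,
\[
\langle Z,V\rangle\le\sqrt T\,\|\Delta\|_Q\|V\|_Q\le\sqrt{\Err}\,\|V\|_Q .
\]
The array $V$ has at most $2sM$ nonzero entries, each at most $2$ in absolute value. Thus $|\langle Z-z,V\rangle|\le4$, and \eqref{eq:gram} gives $\|V\|_Q^2\le CsM+16\epsilon s^2M^2\le CsM$. This proves \eqref{eq:cert}.

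\emph{Step 2: a contraction that follows the noise.} For $A\subseteq[M]$, let $S_e(A)=\sum_{m\in A}y_e^{(m)}z_e^{(m)}$. For a binary vector $v$ indexed by edges, let $d(v,A)=\min_{m\in A}\|v-y^{(m)}\|_1$. Define
\[
u_e(v)=\frac1{2s}\int_0^{2s}\sum_{A\in\Pi_r}\mathrm{sign}\{S_e(A)\}\,\one\{d(v,A)\le r/2\}\,dr,\qquad F(v)_e=\tfrac15\,v_e\,u_e(v).
\]
This construction is modeled on the extension of Lipschitz maps into hyperconvex spaces such as trees \citep{ap}. Distinct clusters of $\Pi_r$ are more than $r$ apart, so at most one term of the sum is nonzero. In particular $|u_e|\le1$. We claim that
\begin{equation}\label{eq:lip}
\|F(v)-F(v')\|_1\le\|v-v'\|_1\quad\text{for all binary }v,v' .
\end{equation}

Let $h=\|v-v'\|_1$, $a=d(v,[M])$ and $a'=d(v',[M])$. We may assume $a\le a'$, and then $a'\le a+h$. For $r<2a$, the integrands defining $u_e(v)$ and $u_e(v')$ both vanish. For $r\ge a+a'+h$, the true networks nearest to $v$ and $v'$ lie in one cluster of $\Pi_r$. This cluster is within $r/2$ of both vectors, so the integrands again agree. The remaining values of $r$ form an interval of length at most $2h$. Hence $|u_e(v)-u_e(v')|\le2h/s$.

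If $v$ and $v'$ have at least $2s$ ones in common, then $a,a'\ge s$ and $F(v)=F(v')=0$. Otherwise $5\|F(v)-F(v')\|_1\le h+2s\cdot2h/s=5h$. This proves \eqref{eq:lip}.

Set $U^{(m)}=F(\widehat y^{(m)})$ and $U_0^{(m)}=F(y^{(m)})$. By \eqref{eq:lip} and $F(0)=0$, we have $\pen(U)\le\pen(\widehat y)$ for every choice of $\rho$ and $w$. Also $\|U-U_0\|_1\le n$.

\emph{Step 3: the size of the correlation.} The variable
\[
Y=\langle z,U_0-y\rangle=\frac1{10s}\int_0^{2s}\sum_{A\in\Pi_r}\sum_e|S_e(A)|\,dr-\langle z,y\rangle
\]
does not involve the weights. The sum $S_e(A)$ has $k_e=\sum_{m\in A}y_e^{(m)}$ independent terms. By \eqref{eq:mgf}, its second moment is at least $ck_e$ and its fourth moment is at most $Ck_e^2$. H\"older's inequality then gives $\E|S_e(A)|\ge c\sqrt{k_e}$. By Assumption~\ref{a3},
\[
\sum_e\sqrt{k_e}\ge\sum_e k_e/|A|^{1/2}\ge s|A|^{1/2}/2 .
\]
Therefore $\E Y\ge c\gamma sM$.

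Replacing $z^{(m)}$ by an independent copy $\tilde z^{(m)}$ changes $Y$ by at most $2\sum_{e\in E_m}|z_e^{(m)}-\tilde z_e^{(m)}|$. The Efron--Stein inequality gives $\mathrm{Var}(Y)\le Cs^2M$. By Chebyshev's inequality, there is a constant $c_1\in(0,1]$ such that $Y\ge c_1\gamma sM$ with probability at least $1-C/(M\gamma^2)$.

\emph{Step 4: conclusion of (a).} Work on the intersection of the last event with $\Omega$, and take $\sigma\ge1$. If $n>c_1\gamma sM/(4\sigma)$, then \eqref{eq:mistakes} gives $\Err\ge c\gamma sM\,T\beta_{\min}^2/\sqrt\ell$. Otherwise $n\le sM$, and
\[
\langle z,U-\widehat y\rangle\ge Y-2n\sigma\ge c_1\gamma sM/2 .
\]
We may assume that $M\gamma^2$ exceeds a large constant, since there is nothing to prove otherwise. Then $c_1\gamma sM\ge16$, and \eqref{eq:cert} gives $\Err\ge c\gamma^2sM$.

\emph{Step 5: proof of (b).} Now take $U=U_0$ with entries $(\bar\delta/4)\,y_e^{(m)}\mathrm{sign}(z_e^{(m)})$. As in Step~3, $Y=\langle z,U_0-y\rangle$ has mean at least $c\bar\delta sM$ and variance at most $Cs^2M$. Let $w_0=\min w_{m,m'}$. If $n\le\bar\delta sM/4$, then
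\[
\pen(U)\le\frac{\rho sM}4+w_0\binom M2\bar\delta s
\le\rho\Big(\frac{sM}2-n\Big)+w_0\Big\{2\binom M2\bar\delta s-(M-1)n\Big\}\le\pen(\widehat y).
\]
Step~4 therefore applies with $\bar\delta$ in place of $\gamma$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}}:
For the weights \eqref{eq:weights}, $\pen(b)=\alpha T^{-1/2}\sum_e\Phi(b_e)$. Let $S=\bigcup_mE_m$, and let $k_e$ be the number of constant segments of $\beta_e$. Then $|S|\le K$, $\sum_{e\in S}k_e\le2K$ and $K\le2sM$.

Work on $\Omega$, and consider any $\Delta$ at which \eqref{eq:profile} is no larger than at zero. For $e\in S$, apply Lemma~\ref{lem:key}(a) to $Z_e$, together with $M^{-1/2}\|\Delta_e\|_1\le\|\Delta_e\|_2$. For $e\notin S$, apply Lemma~\ref{lem:key}(b). Summing over $e$ gives
\begin{equation}\label{eq:basic}
0\le\tfrac12\|\Delta\|_Q^2\le\frac\alpha{\sqrt T}\Big\{C\sqrt K\|\Delta\|_2-\frac16\sum_{e\notin S}\|\Delta_e\|_2\Big\}.
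\end{equation}
It follows that $\sum_e\|\Delta_e\|_2\le C\sqrt K\|\Delta\|_2$. By Minkowski's inequality,
\[
\sum_{m,i}\|\Delta_i^{(m)}\|_1^2\le\sum_m\|\Delta^{(m)}\|_1^2\le\Big(\sum_e\|\Delta_e\|_2\Big)^2\le CK\|\Delta\|_2^2 .
\]
Since $\epsilon K\le2\epsilon sM$ is small, \eqref{eq:gram} gives $c\|\Delta\|_2^2\le\|\Delta\|_Q^2\le C\|\Delta\|_2^2$. Substituting in \eqref{eq:basic} yields $\Err\le C\alpha^2K\le CK\ell$. In particular the sublevel set considered is bounded, so a minimizer exists. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollaries~\ref{cor:main} and~\ref{cor:gauss}}:
Label the experiments in the order of their first visit by a depth-first tour of a minimum spanning tree. The tour crosses each tree edge twice, so $\sum_mH(m,m+1)\le2\,\mathrm{MST}$. Because edge strengths do not vary, $K\le s+2\,\mathrm{MST}\le4\delta sM$. Theorems~\ref{thm:lower} and~\ref{thm:upper} use the same event $\Omega$, and together they give Corollary~\ref{cor:main}.

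For Corollary~\ref{cor:gauss}, apply Lemma~\ref{lem:reg} to $f=Y-\theta$ with $\ell=1+\log M$. Comparing the objective at $\widehat\theta$ and $\theta$, and using Lemma~\ref{lem:key}(a), gives $\frac12\|\widehat\theta-\theta\|_2^2\le18C_1\sqrt{k\ell}\,\|\widehat\theta-\theta\|_2$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ex}}:
All four examples satisfy Assumption~\ref{a3} and $T\beta_{\min}^2\ge C_0M^2L^6/4\ge\sqrt\ell$. They also have $p\le sM$. On $\Omega$, \eqref{eq:gram} therefore places all eigenvalues of every $Q^{(m)}$ in $[c,C]$. By Lemmas~\ref{lem:hawkes} and~\ref{lem:reg}, for any fixed family of $O(M)$ unit vectors $v\in\mathbb R^M$, with probability tending to one,
\begin{equation}\label{eq:forms}
|\langle v,Z_e\rangle|\le C\sqrt\ell\quad\text{for all $e$ and all $v$ in the family.}
\end{equation}

(a) The numbers of shared edges are $s$ and $s/2$, and $\bar\delta\ge1/4$. Theorem~\ref{thm:lower}(b) gives the lower bound. Listing the groups consecutively gives $K=2s$, and Theorem~\ref{thm:upper} gives the upper bound.

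(b) Distinct networks are at distance $M=s/50$, so $\gamma\ge1/100$. Theorem~\ref{thm:lower}(a) gives the lower bound.

The separate least squares estimate has error $T^{-1/2}(Q^{(m)})^{-1}Z^{(m)}$, whose squared norm is at most $Cp\ell/T$ on $\Omega$. For large $M$ this is less than $\beta_{\min}^2/4$, so thresholding recovers every $E_m$. The refit then minimizes the unpenalized loss over the arrays in which each $b_e$ is a multiple of the indicator of $\{m:e\in E_m\}$. This subspace contains $\beta$. Apply \eqref{eq:forms} to the nonzero indicators, normalized. We get
\[
c\|\Delta\|_2^2\le\|\Delta\|_Q^2=T^{-1/2}\langle Z,\Delta\rangle\le C\sqrt{p\ell/T}\,\|\Delta\|_2,
\]
and hence $\Err\le Cs\ell$.

(c) For tuning curves, $H$ is twice the graph distance on the torus $\mathbb Z_q^4$. For private edges, $H=2$ for all distinct pairs. In both cases $\Pi_r$ consists of singletons for $r<2$ and of one cluster for $r\ge2$. Thus $\delta\asymp\gamma\asymp1/q$, and $M\gamma^2\to\infty$.

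Corollary~\ref{cor:main} gives the lower bound for tuning curves and the upper bound for private edges. For the lower bound with private edges, let $\mathcal J$ be the set of private edges. The restricted networks have one edge each and $\gamma=1$. Theorem~\ref{thm:lower}(a) gives $\Err^*\ge cM$, and $M\asymp\delta sM$ for the original networks.

It remains to show that $\Err^*\le Cq^3\ell$ for tuning curves, since $\delta^2sM\asymp q^3$. Take $\rho=0$. Let $w_{m,m'}=\alpha/\sqrt T$ for neighbors on the torus and $w_{m,m'}=0$ otherwise, where $\alpha$ is a large multiple of $\sqrt\ell$. Write $\mathrm{TV}(u)$ for the sum of $|u_m-u_{m'}|$ over neighboring pairs. Fix $e=(a,t)$ and let $u=\Delta_e$. Each neighboring pair lies either within one of the $q$ slices on which $m_a$ is constant, or within one of the $q^3$ cycles along which only $m_a$ varies.

Each slice contains the grid $[q]^3$ as a spanning subgraph. Let $\mathsf D$ be the incidence matrix of this grid. Proposition~6 of \citet{hr} states that, for grids of a fixed dimension at least three, the columns of the pseudoinverse $\mathsf D^\dagger$ have Euclidean norm bounded by a constant. On a slice, $u$ equals its mean plus $\mathsf D^\dagger\mathsf Du$. Apply \eqref{eq:forms} to the normalized columns of $\mathsf D^\dagger$ and the normalized constant vector on every slice. For large enough $\alpha$, this bounds $\langle Z_e,u\rangle$ by $C\sqrt{q\ell}\,\|u\|_2$ plus $\alpha$ times the within-slice variation of $u$. Since $\beta_e$ is constant on slices, the latter is also the within-slice variation of $\beta_e+u$.

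On each cycle, $\beta_e$ has variation $2\beta_{\min}$. The variation of $\beta_e+u$ is at least twice the difference between its means on the two halves of the cycle. The variation therefore decreases by at most $4q^{-1/2}$ times the Euclidean norm of $u$ on the cycle. Over all $q^3$ cycles, it decreases by at most $4q\|u\|_2$. Combining slices and cycles,
\[
\langle Z_e,\Delta_e\rangle+\alpha\mathrm{TV}(\beta_e)-\alpha\mathrm{TV}(\beta_e+\Delta_e)\le C\alpha q\|\Delta_e\|_2 .
\]
Summing over the $4q$ edges in \eqref{eq:profile} gives $c\|\Delta\|_2^2\le C\alpha q^{3/2}T^{-1/2}\|\Delta\|_2$. Hence $\Err\le Cq^3\ell$. \hfill$\square$

\end{document}
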